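\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\vs}{v^\star}
\newcommand{\Cs}{C^\star}
\newcommand{\vmin}{\underline{v}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Spectral Formula for the Viable Yields\\ of Concave Ecosystem Models under Small Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which catches can be guaranteed in each of $T$ periods, without
crossing biomass thresholds, in an ecosystem of $n$ species with concave growth
coefficients and one harvesting effort per species. In a constant environment,
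catches exceeding a maximal steady yield by a fraction $\eps$ last at most
$\pi/(\vmin\sqrt\eps)+\log(1+1/\eps)+1$ periods, where $\vmin$ is a steady
harvesting effort, whatever the number of species. Our main result concerns
nondegenerate maximal yields and small environmental anomalies. The viable
yields are then given by the lowest eigenvalue of an explicit one--dimensional
Schr\"odinger matrix, with an error bound uniform in the scenario and in long
horizons. If the constant--catch dynamics has no unstable mode, one strategy
attains these yields, within this error, without forecasts. Otherwise, for
independent anomalies of critical size, the viability probability has a sharp
transition at an explicit forecast lead of order $\log T$. Both cases occur in
a model of Peruvian anchovy and hake.
\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the control of $n$ interacting biomasses,
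\begin{equation}
x_i(t+1)=x_i(t)\big(R_i(x(t))+w_i(t)-v_i(t)\big),\qquad i=1,\dots,n,
\label{eq:dyn}
\end{equation}
where $R_i$ is a growth coefficient, $w_i(t)$ an environmental anomaly and
$v_i(t)$ a harvesting effort. In every period, each biomass $x_i$ and each catch
$v_ix_i$ must stay above a threshold. This is a viability problem
\citep{Aubin,BDG}, and the largest catch thresholds that can be met are the
\emph{viable yields}.

\citet{ODOT} and \citet{EVY} computed the viability kernel of two species in a
constant environment, assuming that the biomass thresholds themselves support
the required catches. They proposed the resulting yields as an ecosystem
substitute for the maximum sustainable yield. They chose their data from years
without a strong El Ni\~no after 1972, and they left uncertainty as the next
step. For monotone models, kernels were estimated by \citet{DGR}. Under
uncertainty, the available tools rest on dynamic programming in the state
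space: see \citet{DD} for viability probabilities, \citet{RD} for the robust
kernel of anchovy and hake, and \citet{GHP} for robust sustainable thresholds.
We know of no formula that describes how the viable yields of interacting
species depend on the horizon, the environment and the manager's information.

We give one near maximal steady yields. Throughout, the $R_i$ are concave and
the set of steady states is bounded. This allows Lotka--Volterra interactions
of any signs, and no monotonicity is required.
\begin{enumerate}
\item For catches at or above any maximal steady yield, a weighted geometric
mean of the biomasses is dominated by a single logistic stock. In a constant
environment, this gives a sharp bound on the duration of overfishing that does
not involve $n$ (Theorem~\ref{th:compare}).
\item Suppose that the maximal steady yield is smooth and nondegenerate, that
all species are fully exploited and above their biomass thresholds there, and
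that the initial state can be steered to it with a margin. For large $T$ and
anomalies of small size $\sigma$, the viable yields are this steady yield
multiplied by
\[
1+E_T(w)/\bar v+O\big(\delta^3\log(1/\delta)\big),\qquad \delta^2=\sigma+T^{-2}.
\]
Here $\bar v$ is a mean effort and $E_T(w)$ is the lowest eigenvalue of a
tridiagonal $T\times T$ matrix, in which the environment enters through one
weighted average of the $w_i(t)$ (Theorem~\ref{th:main}).
\item In the same setting, the need for forecasts is decided by the unstable
eigenvalues of the constant--catch dynamics. If there are none, forecasts bring
nothing at this accuracy. If the smallest has modulus $\Lambda>1$, and the
anomalies are independent and of the critical size $T^{-3/2}$, the required
lead is $\log T/(2\log\Lambda)$ to first order (Theorem~\ref{th:random}).
\end{enumerate}
The last two results extend to species held at their biomass thresholds with
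catches to spare (Corollary~\ref{cor:pinned}).

Several ingredients are classical. The fragility of a constant catch from one
stock is discussed by \citet{BM}. For an uncontrolled scalar map near a fold,
the passage time $\eps^{-1/2}$ and its scaling with noise go back to
\citet{PM} and \citet{HHS}. The link between noisy Riccati equations and
Schr\"odinger operators is found in \citet{Halperin}, \citet{FN} and
\citet{McKean}. Geometric means are standard Lyapunov functions for
Lotka--Volterra systems \citep{HHJ}; we use one as a storage function in the
sense of \citet{Willems}. Solving unstable modes from future inputs is the idea
of stable inversion with preview \citep{DCP,ZD}. Forecasts for one stock, under
a profit criterion, were studied by \citet{CPS}. Our contribution is the
two--sided reduction of the constrained $n$--species control problem to a
scalar spectral problem. Its upper bound holds against all strategies,
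including those that move far from equilibrium.

Section~\ref{sec:viab} fixes the viability vocabulary.
Section~\ref{sec:main} states and proves the results.
Section~\ref{sec:num} applies them to anchovy and hake, and
Section~\ref{sec:concl} lists the cases left open.

\section{Discrete--time viability with scenarios}
\label{sec:viab}

Products, quotients, exponentials and inequalities of vectors are taken
componentwise. The scalar product is written with a dot, and $|\cdot|$ is the
maximum norm.

An \emph{acceptable set} $\DD$ is a set of pairs $(x,v)$ of states and
controls, and $\VV^0$ is its projection on the state space. A \emph{scenario}
is a sequence $w=(w(0),w(1),\dots)$ in $\RR^n$. A trajectory of~\eqref{eq:dyn} is
\emph{acceptable until time $T$} if
\[
\big(x(t),v(t)\big)\in\DD\quad\text{for }0\le t<T,\qquad x(T)\in\VV^0 .
\]
The initial states of such trajectories form the \emph{viability kernel until
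time $T$}, written $\VV_T$. These sets decrease with $T$ and contain the
viability kernel, which corresponds to $T=\infty$. For $w=0$ they are the
iterates of the algorithm used by \citet{ODOT}.

The definition of $\VV_T$ lets the controls depend on the whole scenario. A
manager knows less. A \emph{strategy with lead $m\ge0$} chooses $v(t)$ as a
Borel function of $w(0),\dots,w(t+m)$. Lead $0$ means that the current anomaly
is observed before harvesting and that no forecast is available. When the
scenario is random, the \emph{viability probability} of an initial state is the
supremum, over strategies with lead $m$, of the probability that the trajectory
is acceptable until time $T$.

\section{Viable yields of concave ecosystem models}
\label{sec:main}

\subsection{Dynamics, constraints and maximal steady yields}

Fix biomass thresholds $b>0$. The following assumption is always in force.

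\medskip\noindent\textbf{Assumption A.}
\emph{Each $R_i$ is continuous and concave on $\{x\ge b\}$. The set
$\{x\ge b\mid R(x)\ge1\}$ is bounded and contains a point where $R(x)>1$.}
\medskip

Fix catch proportions $C>0$. The function $\min_ix_i(R_i(x)-1)/C_i$ reaches a
positive maximum on $\{x\ge b\}$ at some point $\xs$. Let $\Cs$ be $C$
multiplied by this maximum. We call $\Cs$ the \emph{maximal steady yield} in the
direction $C$, and we put $\vs=\Cs/\xs$. The acceptable set at \emph{level}
$\rho>0$ is
\[
\DD_\rho=\{(x,v)\mid x\ge b,\ vx\ge\rho\,\Cs\}.
\]
We write $\VV_T(\rho,w)$ for the corresponding kernel until time $T$. The viable
yields from $x_0$ are $\rho_T(x_0,w)\,\Cs$, where
\[
\rho_T(x_0,w)=\sup\{\rho\mid x_0\in\VV_T(\rho,w)\}.
\]

If $|w(t)|\le1$ for all $t$, acceptable trajectories stay in a fixed compact
subset of $\{x\ge b\}$. Indeed, the concave function $\min_iR_i$ has one nonempty
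bounded upper level set, so all of them are bounded. We have $R(x(t))\ge-1$ for
$t<T$, and $x(T)$ is then bounded by~\eqref{eq:dyn}.

\begin{lemma}
\label{lem:weights}
There are weights $\mu_i\ge0$ with sum one such that $R_i(\xs)=1+\vs_i$ whenever
$\mu_i>0$, and
\begin{equation}
\sum_i\mu_i\big(R_i(x)-1\big)\le\sum_i\mu_i\vs_i\Big(2-\frac{x_i}{\xs_i}\Big)
\qquad\text{for all }x\ge b .
\label{eq:weights}
\end{equation}
\end{lemma}

\begin{proof}
By maximality of $\Cs$, the concave functions $R_i(x)-1-\Cs_i/x_i$ are never all
positive. Separation of convex sets gives weights $\mu$ such that $f\le g$ on
$\{x\ge b\}$, where $f=\sum_i\mu_i(R_i-1)$ and $g=\sum_i\mu_i\Cs_i/x_i$. At $\xs$
the $n$ functions are nonnegative, so those with $\mu_i>0$ vanish and
$f(\xs)=g(\xs)$. For $0<\tau\le1$, concavity of $f$ gives
\[
\tau\big(f(x)-f(\xs)\big)\le g\big(\xs+\tau(x-\xs)\big)-g(\xs).
\]
Dividing by $\tau$ and letting $\tau\to0$ yields~\eqref{eq:weights}.
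\end{proof}

We fix such weights and set
\[
\bar w(t)=\mu\cdot w(t),\qquad\bar v=\mu\cdot\vs,\qquad
\vmin=\min\{\vs_i\mid\mu_i>0\}.
\]

\subsection{Comparison with a single stock}

The first result needs neither smoothness nor small anomalies.

\begin{theorem}
\label{th:compare}
Let $\rho\ge1$. Along a trajectory acceptable until time $T$ at level $\rho$,
the index $G(t)=\prod_i(x_i(t)/\xs_i)^{\mu_i}$ satisfies, for $t<T$,
\begin{equation}
G(t+1)\le G(t)\Big(1+\bar w(t)+\vmin\big(2-G(t)\big)\Big)-\rho\,\vmin .
\label{eq:schaefer}
\end{equation}
In particular, for $\eps>0$, the kernel $\VV_T(1+\eps,0)$ is empty as soon as
\begin{equation}
T>\frac{\pi}{\vmin\sqrt\eps}+\log\Big(1+\frac1\eps\Big)+1 .
\label{eq:collapse}
\end{equation}
\end{theorem}

The right side of~\eqref{eq:schaefer} is the logistic model of
\citet{Schaefer}, fished at $\rho$ times its maximum sustainable yield. Thus no
food web covered by Assumption~A outlasts this one stock. The constant $\pi$
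cannot be lowered, as we show after Corollary~\ref{cor:robust}.

\begin{proof}
Put $u=\log(x(t)/\xs)$. The inequality of arithmetic and geometric means, the
catch constraints and~\eqref{eq:weights} give
\[
\frac{G(t+1)}{G(t)}\le\sum_i\mu_i\frac{x_i(t+1)}{x_i(t)}
\le1+\bar w(t)-\sum_i\mu_i\vs_i\big(e^{u_i}+\rho e^{-u_i}-2\big).
\]
The function $s\mapsto e^s+\rho e^{-s}-2$ is nonnegative and convex. We may
therefore replace $\vs_i$ by $\vmin$ and apply Jensen's inequality, which
gives~\eqref{eq:schaefer}.

Now let $w=0$, $\rho=1+\eps$, $a_t=G(t)-1>-1$ and $P(s)=s^2+\eps$. Then
$a_{t+1}\le a_t-\vmin P(a_t)$. A step with $a_{t+1}\ge0$ has
$\int_{a_{t+1}}^{a_t}ds/P(s)\ge\vmin$, so there are at most
$\pi/(2\vmin\sqrt\eps)$ such steps. At most one step has $a_t\ge0>a_{t+1}$.

For the remaining steps, consider the increasing function
$\Psi(s)=\vmin^{-1}\int_0^sd\tau/P(\tau)+\log P(s)$ on $[0,1]$. With $s=-a_t$ and
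$s'=s+\vmin P(s)\le-a_{t+1}$, we have
\[
\Psi(-a_{t+1})-\Psi(-a_t)\ge\frac{P(s)}{P(s')}+\log\frac{P(s')}{P(s)}\ge1 .
\]
Their number is thus at most
$\Psi(1)-\Psi(0)\le\pi/(2\vmin\sqrt\eps)+\log(1+1/\eps)$.
\end{proof}

\subsection{Expression of the viable yields}

We work in the coordinates $u=\log(x/\xs)$, and put
\[
\theta(u)=R(\xs e^u)-1-\vs e^{-u},\qquad D=\theta'(0),\qquad J=I+D .
\]

\noindent\textbf{Assumption B.}
\emph{We have $\xs>b$ and $\mu>0$, and $R$ is $C^3$ near $\xs$. The number $1$
is an algebraically simple eigenvalue of $J$, and no other eigenvalue has
modulus one.}

\medskip\noindent\textbf{Assumption C.}
\emph{For $w=0$, some trajectory in $\{x\ge b\}$ goes from $x_0$ to $\xs$ in
$k\ge1$ steps, with catches strictly greater than $\Cs$ at each step.}
\medskip

Under Assumption~B we have $\theta(0)=0$, and~\eqref{eq:weights} gives the global
inequality
\begin{equation}
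\mu\cdot\theta(u)\le-\sum_i\mu_i\vs_i(2\cosh u_i-2)\le-c|u|^2
\label{eq:dissip}
\end{equation}
for some $c>0$. Hence $\mu^\top D=0$, and $Q=-\frac12(\mu\cdot\theta)''(0)$ is
positive definite. Define $\eta\in\RR^n$ and $q>0$ by
\[
D\eta=0,\qquad\mu\cdot\eta=1,\qquad q=\eta^\top Q\eta .
\]
For Lotka--Volterra models, where $R$ is affine, $q=\sum_i\mu_i\vs_i\eta_i^2$. Let
\begin{equation}
E_T(w)=\min\Big\{\frac1q\sum_{t=0}^{T}(\varphi_t-\varphi_{t-1})^2
+\sum_{t=0}^{T-1}\bar w(t)\varphi_t^2\ \Big|\
\varphi_{-1}=\varphi_T=0,\ \sum_t\varphi_t^2=1\Big\}.
\label{eq:E}
\end{equation}
This is the lowest eigenvalue of the tridiagonal matrix with diagonal entries
$2/q+\bar w(t)$ and off--diagonal entries $-1/q$.

Let $\Lambda$ be the smallest modulus of an eigenvalue of $J$ outside the closed
unit disc. Fix $\Lambda_1\in(1,\Lambda)$ and put $\gamma_m=\Lambda_1^{-m}$. If there
is no such eigenvalue, put $\Lambda=\infty$ and $\gamma_m=0$.

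\begin{theorem}
\label{th:main}
Under Assumptions A, B and C, there are $K,\delta_0>0$ with the following
property. Let $T\ge1$ and $\sigma\ge0$ satisfy
$\delta:=(\sigma+T^{-2})^{1/2}\le\delta_0$, let $\eps>-1$, and consider scenarios
with $|w(t)|\le\sigma$ for all $t$.
\begin{itemize}
\item[(i)] If $\VV_T(1+\eps,w)$ is not empty, then
$\bar v\eps\le E_T(w)+K\delta^3\log(1/\delta)$.
\item[(ii)] For each $m\ge0$, there is one strategy with lead $m$ whose
trajectory from $x_0$ is acceptable until time $T$ at level $1+\eps$ in every
scenario such that
\[
\bar v\eps\le E_T(w)-K\delta^3\log(1/\delta)-K\sigma\gamma_m .
\]
\end{itemize}
Consequently, uniformly in these scenarios and horizons,
\begin{equation}
\rho_T(x_0,w)=1+\frac{E_T(w)}{\bar v}+O\big(\delta^3\log(1/\delta)\big).
\label{eq:formula}
\end{equation}
\end{theorem}

We first comment on the assumptions. The matrix $J$ is similar to the Jacobian
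at $\xs$ of the constant--catch map $x\mapsto xR(x)-\Cs$. It has the eigenvalue
$1$ because $\mu^\top D=0$, and Assumption~B excludes further degeneracies. The
condition $\mu>0$ implies that every species is fully exploited. It holds when
$\xs>b$ maximizes a total steady revenue $\sum_ip_ix_i(R_i(x)-1)$ with positive
prices and catches, since one can then take $\mu$ proportional to $p\xs$.
Assumption~C holds with $k=1$ if $x_0\ge b$ and $x_0R(x_0)-\Cs>\xs$. This is the
one--step condition of \citet{ODOT}, made strict and aimed at $\xs$.

The proof uses an estimate for scalar sequences. We write
$\Delta\varphi_t=\varphi_{t+1}-2\varphi_t+\varphi_{t-1}$.

\begin{lemma}
\label{lem:ground}
Let $\varphi_0,\dots,\varphi_N\ge0$, let $1/N\le\kappa\le1$, and put
$d_t=\min(t,N-t)$. Suppose that $\varphi_t>0$ and
$\Delta\varphi_t\le\kappa^2\varphi_t$ for $0<t<N$.
\begin{itemize}
\item[(a)] For $0<t<N$, we have
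$|\varphi_{t\pm1}/\varphi_t-1|\le3(\kappa+1/d_t)$.
\item[(b)] Suppose also that $\varphi_0=\varphi_N=0$, $\sum\varphi_t^2=1$ and
$\Delta\varphi_t\ge-(\kappa^2+h_t)\varphi_t$, where $h_t\ge0$ and
$\sum h_td_t\le1/4$. Then $\varphi_t\le6\kappa^{3/2}d_t$ and
$\sum_{0<t<N}\varphi_t^2/d_t^3=O(\kappa^3\log(2/\kappa))$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $\varphi_{t+1}=(1-\alpha)\varphi_t$ with $\alpha>0$, and let
$j_0=\min(d_t,\lfloor\alpha/(2\kappa^2)\rfloor+1)$. By induction on $j<j_0$,
\[
\varphi_{t+j+1}-\varphi_{t+j}\le(-\alpha+j\kappa^2)\varphi_t\le-\alpha\varphi_t/2 .
\]
Since $\varphi_{t+j_0}\ge0$, we get $j_0\alpha\le2$, so $\alpha\le2/d_t$ or
$\alpha\le2\kappa$. By symmetry,
$\varphi_{t\pm1}/\varphi_t\ge1-2(\kappa+1/d_t)$. The upper bounds follow from
$\varphi_{t+1}+\varphi_{t-1}\le(2+\kappa^2)\varphi_t$.

(b) Let $g$ be the largest modulus of an increment of $\varphi$, so that
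$\varphi_t\le gd_t$. Take $l=\lceil1/\kappa\rceil\le N$ consecutive increments,
including a largest one. Any two of them differ by at most
$\kappa^2\sqrt l+g/4$. If $g>4\kappa^2\sqrt l$, they all have the same sign and
modulus at least $g/2$, whence $1\ge\sum_{j\le l}(jg/2)^2\ge g^2l^3/12$. In either
case $g\le6\kappa^{3/2}$. For the last sum, use this bound where
$d_t\le1/\kappa$, and $\sum\varphi_t^2=1$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $w=0$, the minimizer in~\eqref{eq:E} is a sine and
$E_T(0)=\frac4q\sin^2\frac{\pi}{2(T+1)}$. In general, therefore,
\begin{equation}
-\sigma\le E_T(w)\le\sigma+\frac{\pi^2}{qT^2}.
\label{eq:Ebound}
\end{equation}
Eliminating the effort from~\eqref{eq:dyn}, the catch constraint at time $t$ and
level $1+\eps$ reads
\begin{equation}
e^{u(t+1)-u(t)}-1\le\Theta(t):=\theta(u(t))+w(t)-\eps\vs e^{-u(t)} .
\label{eq:constraint}
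\end{equation}
It implies
\begin{equation}
s(t):=\Theta(t)-\big(u(t+1)-u(t)\big)\ge0 .
\label{eq:slack}
\end{equation}

\medskip\noindent\emph{Step 1: multipliers for (i).}
Take an acceptable trajectory, and recall that $u(t)$ is bounded. We may assume
$E_T(w)\le\bar v\eps\le E_T(w)+\delta^2$. Indeed, there is nothing to prove below
this range, lowering $\eps$ preserves acceptability, and
$\delta^3\log(1/\delta)=o(\delta^2)$. Thus $\eps=O(\delta^2)$.

Let $\varphi$ be the positive minimizer in~\eqref{eq:E}. It satisfies
$\Delta\varphi_t=q(\bar w(t)-E_T(w))\varphi_t$. After a shift of indices,
Lemma~\ref{lem:ground} applies with $h=0$, with $\kappa$ a fixed multiple of
$\delta$, and with $d_t=\min(t+1,T-t)$. Writing $\lambda_t=\delta+1/d_t$, we get
\begin{equation}
\frac{\varphi_{t\pm1}}{\varphi_t}=1+O(\lambda_t),\qquad
\varphi_t=O(\delta^{3/2}d_t),\qquad
\sum_t\lambda_t^3\varphi_t^2=O\big(\delta^3\log(1/\delta)\big).
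\label{eq:phi}
\end{equation}

The vector $Q\eta/q-\mu$ is orthogonal to $\eta$, which spans the kernel of $D$.
So there is $\chi$ with $\chi^\top D+\mu^\top=\eta^\top Q/q$. Set
\[
a_t=1-\varphi_{t-1}^2/\varphi_t^2=O(\lambda_t),\qquad
p_t=\varphi_t^2(\mu+a_t\chi).
\]
Let $L$ be a large integer, and let $\sum'$ denote summation over the $t$ with
$d_t\ge L$. For $L$ large and $\delta_0$ small, $\lambda_t$ is small on this
range, so $p_t\ge0$ there. Multiply~\eqref{eq:slack} by $p_t$ and sum by parts.
By~\eqref{eq:phi}, the two boundary terms are $O(L^2\delta^3)$, and therefore
\begin{equation}
0\le{\sum}'\big[p_t\cdot\Theta(t)+(p_t-p_{t-1})\cdot u(t)\big]+O(L^2\delta^3).
\label{eq:dual}
\end{equation}

\medskip\noindent\emph{Step 2: proof of (i).}
We have $p_t-p_{t-1}=\varphi_t^2a_t\mu+\Delta(\varphi^2)_{t-1}\chi$, where
\[
\Delta(\varphi^2)_{t-1}=2\varphi_{t-1}\Delta\varphi_{t-1}
+(\varphi_t-\varphi_{t-1})^2+(\varphi_{t-1}-\varphi_{t-2})^2
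=O(\lambda_t^2\varphi_t^2).
\]
Moreover, $\theta(u)=Du+O(|u|^2)$ on bounded sets. With $u=u(t)$, the bracket
in~\eqref{eq:dual} divided by $\varphi_t^2$ is thus at most
\begin{equation}
\bar w(t)-\bar v\eps+O(\lambda_t^3)
+\Big\{\mu\cdot\theta(u)+\frac{a_t}{q}\eta^\top Qu
+O\big(\lambda_t|u|^2+\lambda_t^2|u|\big)\Big\},
\label{eq:pointwise}
\end{equation}
with constants independent of $L$. Fix $L$ and $\delta_0$ so that the term
$O(\lambda_t|u|^2)$ is at most $c|u|^2/2$.

By~\eqref{eq:dissip}, the expression in braces is nonpositive when $|u|$ exceeds
a fixed multiple of $\lambda_t$. Otherwise, Taylor's formula bounds it by
\[
-u^\top Qu+\frac{a_t}{q}\eta^\top Qu+O(\lambda_t^3)
\le\frac{a_t^2}{4q}+O(\lambda_t^3)
=\frac{(\varphi_t-\varphi_{t-1})^2}{q\varphi_t^2}+O(\lambda_t^3).
\]
The last bound thus holds in both cases. Insert it in~\eqref{eq:dual} and use
\eqref{eq:phi}. The sites with $d_t<L$ carry $O(\delta^3)$ of $\sum\varphi_t^2$,
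and the omitted squared increments are nonnegative. We obtain
$0\le E_T(w)-\bar v\eps+O(\delta^3\log(1/\delta))$, which is~(i).

\medskip\noindent\emph{Step 3: a modified matrix for (ii).}
We shall choose a large constant $H$, then a new integer $L\ge8H+1$, and then
$\delta_0$. Put $w(t)=0$ outside $0\le t<T$. On the longer interval
$-L\le t<T+L$, redefine
\[
d_t=\min(t+L+1,\,T+L-t),\qquad\lambda_t=\delta+1/d_t .
\]
Let $h_t=H/d_t^3$ for $0\le t\le T$, and $h_t=0$ elsewhere. Then
$\sum h_td_t\le2H/(L-1)\le1/4$. Let $\widetilde E$ be defined as in~\eqref{eq:E},
on the longer interval and with $\bar w(t)-h_t/q$ in place of $\bar w(t)$. We
claim that
\begin{equation}
-\sigma\le\widetilde E\le E_T(w)\le\widetilde E+K_{H,L}\,\delta^3\log(1/\delta).
\label{eq:Etilde}
\end{equation}

The first inequality holds because every test sequence satisfies
$\varphi_t^2\le d_t\sum_j(\varphi_j-\varphi_{j-1})^2$. The second follows by
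extending test sequences by zero. Lemma~\ref{lem:ground}(b) therefore applies to
the minimizer for $\widetilde E$, with $\kappa=O(\delta)$. Restrict this minimizer
to $0\le t<T$. This adds $O(\delta^3)$ at most to the sum of squared increments,
and removes $O(\delta^3)$ from the squared norm. Dropping $h$ adds
$O(\delta^3\log(1/\delta))$. The third inequality follows.

\medskip\noindent\emph{Step 4: the strategy.}
Put
\[
E'=\max\big\{\bar v\eps+H(\delta^3+\sigma\gamma_m),\,-2\delta^2\big\},
\qquad\beta_t=E'+h_t/q .
\]
These numbers do not depend on the scenario. By~\eqref{eq:Etilde}, if $K$ is
large enough, the scenarios in~(ii) satisfy $E'<\widetilde E$. We consider only
those scenarios. The formulas below define the strategy in all scenarios, with
arbitrary values wherever they are undefined.

From here on, the constants in $O(\cdot)$ do not depend on $H$ or $L$. By
\eqref{eq:Ebound} and~\eqref{eq:Etilde}, $E'=O(\delta^2)$. Since $H\le L\le d_t$
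for $0\le t\le T$, we have $\beta_t=O(\lambda_t^2)$ on this range, and
$\beta_{t+1}-\beta_t=O(\lambda_t^3)$ for $0\le t<T$.

Solve forward in time
\[
\psi_{-L-1}=0,\qquad\psi_{-L}=1,\qquad
\Delta\psi_t=q\big(\bar w(t)-\beta_t\big)\psi_t .
\]
The numbers $\psi_{-L+1},\dots,\psi_{T+L}$ are the leading principal minors of the
tridiagonal matrix with diagonal entries $2+q(\bar w(t)-\beta_t)$ and
off--diagonal entries $-1$. This matrix is positive definite because
$E'<\widetilde E$, so they are positive. Put $y_t=(1-\psi_{t-1}/\psi_t)/q$. By
Lemma~\ref{lem:ground}(a), $y_t=O(\lambda_t)$. From
$\psi_{t+1}/\psi_t=1+q(y_t+\bar w(t)-\beta_t)$ we get, for $0\le t<T$,
\begin{equation}
y_{t+1}-y_t=-qy_t^2+\bar w(t)-\beta_t+O(\lambda_t^3).
\label{eq:riccati}
\end{equation}

Let $\Pi=I-\eta\mu^\top$. By Assumption~B, $\Pi=\Pi_-+\Pi_+$, where $\Pi_-$ and
$\Pi_+$ are the stable and unstable spectral projections of $J$. There is also a
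matrix $D^\#$ with $DD^\#=\Pi$. Let $B=\frac12\theta''(0)(\eta,\eta)$, so that
$\mu\cdot B=-q$. Define
\[
f_t=y_t^2B-\beta_t\frac{\vs}{\bar v},\qquad
\zeta_t=\sum_{j=0}^{t-1}J^{t-1-j}\Pi_-w(j)-\sum_{j=t}^{t+m-1}J^{t-1-j}\Pi_+w(j),
\]
where negative powers of $J$ act on the unstable subspace. The target is
\begin{equation}
u(t)=y_t\eta-D^\#f_t+\zeta_t,\qquad x(t)=\xs e^{u(t)}\qquad(k\le t\le T).
\label{eq:target}
\end{equation}
For $t<k$, let $x(t)$ be the state given by Assumption~C. The strategy is
\[
v(t)=R(x(t))+w(t)-x(t+1)/x(t).
\]
It has lead $m$, because $y_{t+1}$ depends only on $w(0),\dots,w(t)$, and
$\zeta_{t+1}$ only on $w(0),\dots,w(t+m)$.

\medskip\noindent\emph{Step 5: proof of (ii).}
We have $f_t=O(\lambda_t^2)$, $f_{t+1}-f_t=O(\lambda_t^3)$ and
$\zeta_t=O(\sigma)$. Also,
\[
\zeta_{t+1}=J\zeta_t+\Pi w(t)-J^{-m}\Pi_+w(t+m),
\]
and the last term is $O(\sigma\gamma_m)$. Since $\mu\cdot f_t=-qy_t^2-\beta_t$,
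equation~\eqref{eq:riccati} gives, for $k\le t<T$,
\[
u(t+1)-u(t)=(\mu\cdot f_t)\eta+D\zeta_t+w(t)+O(\lambda_t^3+\sigma\gamma_m).
\]
This is $O(\lambda_t^2)$, so the same expansion holds for
$e^{u(t+1)-u(t)}-1$. On the other hand,
$\theta(u(t))=-\Pi f_t+D\zeta_t+y_t^2B+O(\lambda_t^3)$, whence
\[
\Theta(t)=(\mu\cdot f_t)\eta+D\zeta_t+w(t)
+\frac{h_t}{q}\frac{\vs}{\bar v}
+(E'-\bar v\eps)\frac{\vs e^{-u(t)}}{\bar v}+O(\lambda_t^3).
\]
Each component of the right side of~\eqref{eq:constraint} thus exceeds that of
the left side by at least
\[
c'H\big(d_t^{-3}+\delta^3+\sigma\gamma_m\big)-O(\lambda_t^3+\sigma\gamma_m),
\]
with $c'>0$ independent of $H$ and $L$. We fix $H$ so that this is nonnegative.

Next, $|u(t)|=O(\delta+1/L)$ for $k\le t\le T$. For $L$ large and $\delta_0$
small, we thus have $x(t)\ge b$, and $x(k)$ is as close to $\xs$ as we wish. As
$\sigma\le\delta^2$ and $\eps\le O(\delta^2)$, the strict inequalities of
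Assumption~C give the catch constraints for $t<k$. This proves~(ii).

Finally, \eqref{eq:formula} follows from~(i) and from~(ii) with $m$ so large that
$\sigma\gamma_m\le\delta^3$.
\end{proof}

The eigenvalue $E_T(w)$ increases with each $\bar w(t)$, and adding a constant to
$\bar w$ adds it to $E_T(w)$. Together with the value of $E_T(0)$, this gives
the following consequences of Theorem~\ref{th:main}.

\begin{corollary}
\label{cor:robust}
Under Assumptions A, B and C,
\[
\rho_T(x_0,0)=1+\frac{\pi^2}{q\bar vT^2}+O\Big(\frac{\log T}{T^3}\Big).
\]
Suppose moreover that $\Lambda=\infty$ and $\delta\le\delta_0$, and let
$\Omega\subset[-\sigma,\sigma]^n$ be compact and nonempty. The supremum of the
levels that a strategy with lead $0$ can guarantee from $x_0$ until time $T$,
against all scenarios with values in $\Omega$, is
\[
1+\frac1{\bar v}\Big(\min_{\omega\in\Omega}\mu\cdot\omega+\frac{\pi^2}{qT^2}\Big)
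+O\big(\delta^3\log(1/\delta)\big).
\]
\end{corollary}

In the stable case, then, the worst scenario is constant up to this error, and
opposite anomalies on different species offset each other. For one logistic
stock, $R(x)=1+\vmin(2-x)$ with $b<1$ and $x_0$ slightly above $1$, we have
$q=\bar v=\vmin$. The first formula then shows that $\pi$ is the best constant
in~\eqref{eq:collapse}.

\subsection{Viability probability and forecasts}

Let $w(t)=\sigma\omega(t)$ with $0<\sigma\le1$. Assume that the $\omega(t)$ are
independent, identically distributed and centered, with $|\omega(t)|\le1$ and
nonsingular covariance. Let $\varsigma^2$ be the variance of $\mu\cdot\omega(0)$.
We write $P_T(\rho,m)$ for the viability probability of $x_0$ at level $\rho$
with lead $m$. For $\sigma_0>0$ and a standard Brownian motion $W$, let
\[
\mathcal E=\inf\Big\{\frac1q\int_0^1f'^2-\sigma_0\varsigma\int_0^1(f^2)'\,W\
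\Big|\ f\in H_0^1(0,1),\ \int_0^1f^2=1\Big\}.
\]
This is the ground state energy of a Schr\"odinger operator with white noise
potential \citep{FN,McKean}.

\begin{theorem}
\label{th:random}
Suppose that Assumptions A, B and C hold.
\begin{itemize}
\item[(i)] If $\Lambda<\infty$, then $P_T(1+\eps,m)\to0$ along every sequence of
parameters $(T,\sigma,\eps,m)$ such that
$T^{-2}+|\eps|+\sigma T^{-1/2}=o(\sigma\Lambda^{-m})$.
\item[(ii)] Let $T\to\infty$, with $\sigma=\sigma_0T^{-3/2}$ and
$\eps=\eps_0T^{-2}$ for fixed $\sigma_0>0$ and $\eps_0\in\RR$. If
$\Lambda=\infty$, or if $\liminf m/\log T>1/(2\log\Lambda)$, then
\[
P_T(1+\eps,m)\longrightarrow\PP(\mathcal E>\bar v\eps_0)\in(0,1).
\]
If $\Lambda<\infty$ and $\limsup m/\log T<1/(2\log\Lambda)$, then
$P_T(1+\eps,m)\to0$.
\end{itemize}
\end{theorem}

Part~(i) shows that the rate in the term $\sigma\gamma_m$ of
Theorem~\ref{th:main} cannot be improved beyond $\Lambda$. The reason is that the
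manager can correct an unstable mode only by catching more than the threshold,
and at maximal yield there is almost no biomass to spare.

\begin{proof}
(i) The hypothesis forces $T\to\infty$ and $\eps\to0$. Fix a strategy with lead
$m$. Let $\varphi$ be the minimizer for $E_T(0)$ and put
$M=\sum_t\varphi_t^2\bar w(t)$. Then $M$ is centered, with variance
$O(\sigma^2/T)$.

Suppose that the trajectory is acceptable. Multiply~\eqref{eq:slack} by
$\varphi_t^2\mu$, sum by parts, and use~\eqref{eq:dissip}:
\[
\sum_{t=0}^{T-1}\varphi_t^2\big(c|u(t)|^2+\mu\cdot s(t)\big)
\le M+O(|\eps|)+\sum_{t=0}^T(\varphi_t^2-\varphi_{t-1}^2)\,\mu\cdot u(t).
\]
With $g_t=\varphi_t-\varphi_{t-1}$, we have
$|\varphi_t^2-\varphi_{t-1}^2|\le2|g_t|\varphi_t+g_t^2$ and $\sum g_t^2=O(T^{-2})$.
As $u$ is bounded, the last sum is at most
$\frac c2\sum\varphi_t^2|u(t)|^2+O(T^{-2})$.

Now $u(t+1)=Ju(t)+w(t)+r(t)$, where $r(t)=O(|u(t)|^2+|s(t)|+|\eps|)$. Since
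$\mu>0$, $s(t)\ge0$, and $\varphi_t^2$ is of order $1/T$ on $[T/4,3T/4]$, we get
\begin{equation}
\frac1T\sum_{T/4\le t\le3T/4}|r(t)|=O\big(T^{-2}+|\eps|+|M|\big).
\label{eq:apriori}
\end{equation}

Take a complex left eigenvector $\ell$ of $J$ whose eigenvalue $\nu$ has modulus
$\Lambda$. Define
\[
Z_t=\ell^\top u(t)+\sum_{j\ge0}\nu^{-j-1}\ell^\top w(t+j),
\]
with the convention $u(t)=0$ if $x(t)\not\ge b$. On an acceptable trajectory,
and for $T/4\le t\le T/2$, we iterate the equation for $\ell^\top u$ over
$N=\lfloor T/4\rfloor$ steps. This gives
\[
Z_t=-\sum_{j<N}\nu^{-j-1}\ell^\top r(t+j)+O(\Lambda^{-N}).
\]
By~\eqref{eq:apriori}, the mean of $|Z_t|$ over these $t$ is
$O(T^{-2}+|\eps|+|M|)$. By the hypothesis and Chebyshev's inequality, there are
numbers $\alpha\to0$, independent of the strategy, with the following property.
Outside an event of probability $o(1)$, acceptability implies
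$|Z_t|\le\alpha\sigma\Lambda^{-m}$ for at least half of these $t$.

On the other hand, $u(t)$ depends only on $w(0),\dots,w(t+m-1)$. So $Z_t$ is a
function of these variables plus an independent term distributed as
$\sigma\nu^{-m}Y$, where $Y=\sum_{j\ge0}\nu^{-j-1}\ell^\top\omega(j)$. Markov's
inequality gives
\[
P_T(1+\eps,m)\le o(1)+2\sup_{z\in\mathbb C}\PP(|Y-z|\le\alpha).
\]
This tends to zero if $Y$ has no atom. Suppose that it has one, and let $A$ be
the finite set of atoms of greatest mass. We have $\nu Y=\ell^\top\omega(0)+Y'$,
where $Y'$ is a copy of $Y$ independent of $\omega(0)$. Hence
$\nu A-\ell^\top\omega(0)\subset A$ almost surely. Comparing diameters shows that
$A$ is a single point. Then $\ell^\top\omega(0)$ is constant, which contradicts the
nonsingular covariance.

(ii) The last assertion follows from~(i). In the other cases, with $\Lambda_1$
close enough to $\Lambda$ when $\Lambda<\infty$, both $\delta^3\log(1/\delta)$ and
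$\sigma\gamma_m$ are $o(T^{-2})$. By Theorem~\ref{th:main}, it suffices to show
that $T^2E_T(w)\to\mathcal E$ in law and that $\mathcal E$ has a positive density.

Let $N=T+1$, and let $W_T=N\sum_{j<t}\bar w(j)$ on $[t/N,(t+1)/N)$. By the
theorems of Donsker and Skorokhod, we may assume that
$W_T\to\sigma_0\varsigma W$ uniformly, almost surely. Let $f$ be the piecewise
affine function with $f((t+1)/N)=\sqrt N\varphi_t$. Summation by parts shows that
$N^2$ times the quadratic form in~\eqref{eq:E} equals
\[
\frac1q\int_0^1f'^2-\int_0^1(f^2)'\,W_T,
\qquad\text{while}\qquad
\sum_t\varphi_t^2=\int_0^1f^2+\frac1{6N^2}\int_0^1f'^2 .
\]
Since $|\int(f^2)'W_T|\le2\|W_T\|_\infty\|f\|_2\|f'\|_2$, the minimizers are
bounded in $H^1_0$. Along subsequences they converge uniformly, and weakly in
$H^1_0$. Lower semicontinuity gives $\liminf N^2E_T(w)\ge\mathcal E$, and
interpolating smooth test functions gives $\limsup N^2E_T(w)\le\mathcal E$.

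Finally, write $W(\tau)$ as $\tau W(1)$ plus an independent Brownian bridge. Then
$\mathcal E$ is $\sigma_0\varsigma W(1)$ plus an independent finite random variable,
so it has a positive density.
\end{proof}

\subsection{Species held at their biomass thresholds}

A predator from which little catch is required may be best kept at its minimal
biomass. The results extend to this case.

\begin{corollary}
\label{cor:pinned}
Suppose that Assumptions A and C hold and that $R$ is $C^3$ near $\xs$. Let
$S=\{i\mid\mu_i>0\}$, and assume that every $j\notin S$ satisfies
\[
\xs_j=b_j,\qquad R_j(\xs)>1+\vs_j,\qquad\partial_j(\mu\cdot R)(\xs)<0 .
\]
Consider the model on $S$ obtained by freezing $x_j=b_j$ for $j\notin S$, and
assume that it satisfies Assumption~B. Then Theorems~\ref{th:main}
and~\ref{th:random} and Corollary~\ref{cor:robust} hold for the full model, with
$q$ and $\Lambda$ computed in the frozen one.
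\end{corollary}

\begin{proof}
For the strategy, use~\eqref{eq:target} on $S$, and keep $x_j(t)=b_j$ for
$j\notin S$ and $t\ge k$. The catch constraints of these species hold by
continuity.

For the upper bounds, let $u$, $\theta$, $\Theta$ and $s$ have their components in
$S$, and put $z=\sum_{j\notin S}(x_j-b_j)\ge0$. In $\Theta$, the term $\theta(u)$ is
replaced by its value $\widehat\theta=\theta(u)+O(z+|u|^2)$ in the full model. The
tangent inequality for the concave function $\mu\cdot R$ at $\xs$ strengthens
\eqref{eq:dissip} to $\mu\cdot\widehat\theta\le-c(|u|^2+z)$. Near $\xs$ we also have
$\mu\cdot\widehat\theta\le\mu\cdot\theta(u)$.

The braces in~\eqref{eq:pointwise} now contain $\mu\cdot\widehat\theta$ and an
additional error $O(\lambda_tz)$. Their content is nonpositive unless
$|u|^2+z=O(\lambda_t^2)$. In that case the additional error is $O(\lambda_t^3)$,
and Step~2 applies unchanged. In the proof of Theorem~\ref{th:random}, the term
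$O(z)$ added to $r(t)$ is controlled by the strengthened inequality,
so~\eqref{eq:apriori} still holds.
\end{proof}

\section{Numerical application to Peruvian anchovy and hake}
\label{sec:num}

We use the model fitted by \citet{ODOT}. With anchovy $x_1$ and hake $x_2$ in
millions of tonnes, and time in years,
\[
R_1=2.25-\frac{2.25}{67.113}\,x_1-1.22\,x_2,\qquad R_2=0.945+0.04845\,x_1,
\qquad b=(7,\,0.2).
\]
Assumption~A holds. The table describes two maximal steady yields. The first
lies in the direction of the yields $(5.399,\,0.0568)$ found by these authors,
and is covered by Corollary~\ref{cor:pinned}. The second requires more hake, and
satisfies Assumption~B. For both, $x_0=(22,\,0.31)$ satisfies Assumption~C with
$k=1$.

\begin{center}
\begin{tabular}{lcc}
\hline
 & Hake at its threshold & Both fully exploited\\
\hline
Biomasses $\xs$ & $(15.0,\ 0.200)$ & $(19.0,\ 0.309)$\\
Yields $\Cs$ & $(7.55,\ 0.079)$ & $(4.48,\ 0.268)$\\
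Weights $\mu$ & $(1,\ 0)$ & $(0.696,\ 0.304)$\\
$\bar v$ & $0.503$ & $0.427$\\
$q$ & $0.503$ & $3.3$\\
$\lim T^2(\rho_T(x_0,0)-1)$ & $39$ & $7.0$\\
$\Lambda$ & $\infty$ & $1.46$\\
\hline
\end{tabular}
\end{center}

In the first case, \eqref{eq:collapse} shows that catches $10\%$ above $\Cs$
cannot be maintained for $24$ years in a constant environment, from any initial
state. Small anomalies call for no forecast, and only those of the anchovy enter
the formula.

In the second case, the constant--catch dynamics is unstable, and the critical
lead of Theorem~\ref{th:random} is about $1.31\log T$ years. The need for
forecasts thus depends on the composition of the catch, within one and the same
ecosystem.

These figures only illustrate the theorems. The model was fitted on years of low
anchovy abundance, and a strong El Ni\~no is not a small anomaly.

\section{Conclusion}
\label{sec:concl}

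For concave growth coefficients, overfishing an ecosystem is bounded by
overfishing one logistic stock. Near a nondegenerate maximal steady yield, and
for small anomalies, the viable yields are determined to leading order by the
weights $\mu$ and the two numbers $\bar v$ and $q$. A third number, $\Lambda$,
governs the value of forecasts. All are obtained from one steady state, without
discretizing the state space.

The spectral formula has not been proved when $J$ has further eigenvalues on the
unit circle, when both constraints of a species bind at $\xs$, or when neither
does. Its error constant depends on the model and on the initial state, and its
strategy observes the current anomaly before harvesting. For large anomalies, we
have only the one--sided comparison of Theorem~\ref{th:compare}.

\end{document}
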